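# Convergence of fractional belief propagation for data association by a potential function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal association probabilities in target tracking can be approximated by minimising a fractional free energy (FFE). Williams and Lau gave a belief propagation (BP) style iteration for this minimisation, and the theorem that it converges underlies their multiple scan algorithm. Their proof treats three support patterns, using contraction estimates and an induction along paths of the association graph. This paper gives a short proof from one local inequality: a suitably weighted sum of relative messages and their reciprocals decreases at each update, by at least a multiple of the squared error in the beliefs. The proof needs no convexity of the free energy, no connectivity assumption and no division into cases. It covers every support pattern with an interior feasible point, and a slightly larger range of parameters. Linear convergence of beliefs and messages follows from the same inequality.

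## I. Introduction

A tracker that receives a scan of unlabelled measurements must weigh the possible matchings between measurements and targets. Exact calculation of the marginal probabilities is intractable in large problems, and BP on the bipartite association graph is a widely used approximation.

Convergence of ordinary BP was proven in [2] for the model with missed detections and false alarms, and in [3] for the model with neither. Related results for matchings use contraction [4] or monotonicity [5]. The recent treatment of multipath association in [6] builds on the contraction lemmas of [2].

The FFE of [7] places a coefficient $\gamma$ on the concave terms of the Bethe free energy. Williams and Lau [1] used it to construct a convex multiple scan problem, each single scan block of which is solved by a fractional BP iteration. Their theorem 1 states that this iteration converges to the minimiser of the block. Its proof [1, app. D] comprises ten lemmas, and also draws on a concavity theorem from [3] and a contraction lemma from [2]. We know of no other proof. The fixed points of a related iteration with edge-dependent coefficients are characterised in [8].

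If $\gamma=0$ and there are no missed detections or false alarms, the iteration is Sinkhorn scaling. For that algorithm it is standard to sum the decrements of a potential, usually a Kullback–Leibler divergence (e.g., [9]). The closest precedent we know for our potential is due to He [10]. That work uses Jensen's inequality to control both the relative Sinkhorn scalings and their reciprocals, and contracts a potential formed from their second moments.

### A. Contributions

We prove [1, theorem 1] from two elementary lemmas. The first shows that a minimiser is interior and writes down its Lagrange conditions. The perturbation and the parameterisation used there come from [1], but a counting argument replaces the appeal to concavity.

The second lemma is the new step. When $\gamma>0$, a vertex sends a different message along each edge, so the potential is placed on the edges. We give edge weights for which Jensen's inequality makes it decrease at both endpoints. The decrement bounds the error in the beliefs directly, so no estimate has to be carried across the graph.

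The proof is complete in appendix A. The contraction argument of [1] also yields a linear rate, although the theorem does not state one. We recover this in appendix B, by an error bound argument in the manner of [11].

## II. Background and Model

### A. Single scan fractional free energy

There are $n$ targets and $m$ measurements, which together form the vertex set. Weights $w_{i,j}\ge0$ are given for $0\le i\le n$, $0\le j\le m$, $(i,j)\ne(0,0)$. The pairs with positive weight form the edge set $\mathcal E$.

An edge $(i,j)$ with $i,j>0$ is *inner*; its endpoints are target $i$ and measurement $j$. A missed detection $(i,0)$ or false alarm $(0,j)$ is a *slack* edge, and has one endpoint. We write $\mathcal E(v)$ for the edges at vertex $v$, and set

$$
(c_e,\gamma_e)=\begin{cases}(1,\gamma), & e\text{ inner}\\ (\alpha,0), & e=(i,0)\\ (\beta,0), & e=(0,j).\end{cases}
$$

With $0\log0=0$, the problem is

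$$
\text{minimise}\quad F(q)=\sum_{e\in\mathcal E}\Big[c_e\,q_e\log\frac{q_e}{w_e}-\gamma_e(1-q_e)\log(1-q_e)\Big] \tag{1}
$$

$$
\text{subject to}\quad q\ge0,\qquad \sum_{e\in\mathcal E(v)}q_e=1\quad\forall\,v. \tag{2}
$$

The following assumptions are in force throughout.

**Assumption 1.** $\alpha\ge\frac12$, $\beta\ge\frac12$ and $0\le\gamma<1$.

**Assumption 2.** Some point $r$ satisfying (2) has $0<r_e<1$ for all $e\in\mathcal E$.

By assumption 2, every vertex has at least two edges. A minimiser exists, since $F$ is continuous and the feasible set is compact and non-empty.

Theorem 1 of [1] is the case $\alpha=1$, $\beta>\frac12$, $w_{0,j}=1$. Our assumptions also contain all three cases treated in [1, app. D].

### B. Fractional BP iteration

Let $K=\exp(\alpha+\beta-1-\gamma)$. The iteration, as written out in [1, app. D], starts from positive messages $y$. It first calculates $C_j=\sum_{i=0}^n w_{i,j}y_{i,j}$ and

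$$
x_{i,j}=K\,C_j^{-(1-\gamma)}(C_j-w_{i,j}y_{i,j})^{-\gamma},\qquad x_{i,0}=y_{i,0}^{1/\alpha-1},\qquad x_{0,j}=C_j^{-1}. \tag{3}
$$

It then calculates $R_i=\sum_{j=0}^m w_{i,j}x_{i,j}$ and

$$
y_{i,j}=K\,R_i^{-(1-\gamma)}(R_i-w_{i,j}x_{i,j})^{-\gamma},\qquad y_{i,0}=R_i^{-1},\qquad y_{0,j}=x_{0,j}^{1/\beta-1}. \tag{4}
$$

In (3) and (4), $i,j>0$. The beliefs are $w_{i,j}y_{i,j}/C_j$, $0\le i\le n$, at measurement $j$, and $w_{i,j}x_{i,j}/R_i$, $0\le j\le m$, at target $i$.

The two steps are instances of one operation. Let each edge $e$ hold a single message $z_e>0$, *addressed* to the endpoint that reads it next. Measurements read values of $y$, and targets read values of $x$. A *visit* to $v$ reads the messages on $\mathcal E(v)$ and forms

$$
S=\sum_{e\in\mathcal E(v)}w_ez_e,\qquad p_{v,e}=\frac{w_ez_e}{S}.
$$

It replaces these messages by

$$
z_e^+=\begin{cases}K\,S^{-(1-\gamma)}(S-w_ez_e)^{-\gamma}, & e\text{ inner (addressed to the other endpoint)}\\ S^{1-1/c_e}, & e\text{ slack (addressed to }v\text{ again)}.\end{cases} \tag{5}
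$$

The new messages are positive because $v$ has at least two edges.

Vertices on the same side share no edge. Hence one iteration of (3)–(4) is a visit to each measurement, followed by a visit to each target. The initial messages are $z_{i,j}=y_{i,j}$ for $j>0$, and $z_{i,0}=y_{i,0}^{1/\alpha-1}$. We denote by $p_v^{(k)}$ the belief vector formed at $v$ in iteration $k\ge1$.

## III. Convergence of fractional BP

### A. Form of a minimiser

**Lemma 1.** *Let $q$ be any minimiser of (1)–(2). Then $0<q_e<1$ for all $e\in\mathcal E$, and there are multipliers $a_v>0$ such that*

$$
\begin{aligned}
q_e(1-q_e)^\gamma&=K\,w_e\,a_va_{v'} &&\text{if } e \text{ is inner, with endpoints } v,v',\\
q_e&=w_e\,a_v^{1/c_e} &&\text{if } e \text{ is slack, with endpoint } v.
\end{aligned} \tag{6}
$$

We fix a minimiser $q$ and any positive multipliers satisfying (6). The restriction of $q$ to $\mathcal E(v)$ is denoted by $q_v$.

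### B. Potential function

For a message $z_e$ addressed to $v$, define the *relative message*

$$
u_e=\frac{a_vw_ez_e}{q_e}. \tag{7}
$$

The potential is

$$
\Phi=\sum_{e\in\mathcal E}\pi_e\,\varphi(u_e),\qquad \varphi(u)=u+\frac1u-2\ge0,\qquad \pi_e=\frac{q_e(1-q_e)}{1-(1-\gamma_e)q_e}>0. \tag{8}
$$

The update (5) is built from arithmetic means, geometric means and reciprocals. The function $\varphi$ suits all three: it is convex in $u$, convex in $\log u$, and unchanged by $u\mapsto1/u$. The weights $\pi_e$ are chosen so that the averaging performed at a vertex preserves the weighted sum. They depend only on the edge, so the same weights serve at both endpoints.

Let $\pi_{\min}=\min_e\pi_e$, and let

$$
\rho=\min_v\sum_{e\in\mathcal E(v)}(1-\gamma_e)\pi_e>0.
$$

**Lemma 2.** *A visit to $v$ decreases $\Phi$ by at least $\rho\,\|p_v-q_v\|_1^2/A$, where $A=\sum_{e\in\mathcal E(v)}q_eu_e$ is evaluated before the visit.*

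### C. Convergence of beliefs and messages

The error in iteration $k$ is measured by

$$
D_k=\sum_v\|p_v^{(k)}-q_v\|_1^2.
$$

Summing lemma 2 over all visits gives the main result.

**Theorem 1.** *Under assumptions 1 and 2, the problem (1)–(2) has a unique minimiser $q$. From any positive initial messages, the beliefs of (3)–(4) converge to $q$. If $\Phi_0$ is the initial potential, then*

$$
\sum_{k\ge1}D_k\le\frac{\Phi_0}{\rho}\Big(2+\frac{\Phi_0}{\pi_{\min}}\Big). \tag{9}
$$

The two lemmas and this theorem are proven in appendix A. Applying (9) to the tail of a run gives a rate, as shown in appendix B.

**Theorem 2.** *Under the same assumptions, the messages converge to a positive fixed point of (3)–(4). After $k$ iterations, the errors in the messages and beliefs are $O(\theta^k)$ for some $\theta<1$.*

### D. Uses and limitations

Theorem 1 can replace [1, theorem 1] wherever that result is used. In particular, it justifies the single scan solver inside the multiple scan algorithm. Convergence of the outer loop is deduced in [1] from the general primal-dual framework of [12], and we do not revisit that deduction.

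The proof in [1, app. D] assumes $\alpha,\beta>\frac12$ and $\gamma\le\min(\alpha,\beta)$, takes $\alpha=1$ whenever missed detections are present, and considers three patterns of slack edges. Here the slack edges may be placed arbitrarily, subject to assumption 2, and only $\alpha,\beta\ge\frac12$ is needed.

The constants in (9) depend on the minimiser. The bound is therefore not a computable stopping rule.

## IV. Conclusion

Convergence of fractional BP for data association follows from the Lagrange conditions and an application of Jensen's inequality at a single vertex. The same inequality gives uniqueness of the minimiser and a linear rate, with or without missed detections and false alarms.

## Appendix A: Proof of convergence of beliefs

*Proof of lemma 1.* Let $Z$ be the set of edges with $q_e=0$, and $U$ the set of inner edges with $q_e=1$. Move from $q$ towards the point $r$ of assumption 2. Each term of $F$ that is differentiable at $q$ changes by $O(t)$, so as $t\downarrow0$,

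$$
F\big((1-t)q+tr\big)-F(q)=G\,t\log t+O(t),\qquad G=\sum_{e\in Z}c_er_e-\gamma\sum_{e\in U}(1-r_e).
$$

At either endpoint of an edge $e\in U$, all the other edges lie in $Z$, and their values of $r$ sum to $1-r_e$. Sum this identity over both endpoints of every $e\in U$. No two edges of $U$ share an endpoint, so each inner edge of $Z$ is counted at most twice, and each slack edge at most once. Since $\alpha,\beta\ge\frac12$,

$$
2\sum_{e\in U}(1-r_e)\le\sum_{e\in Z}2c_er_e,\qquad\text{and hence}\qquad G\ge(1-\gamma)\sum_{e\in Z}c_er_e.
$$

If $Z$ were non-empty, then $G>0$ and a small $t$ would reduce $F$. Thus every $q_e$ is positive. Each vertex has at least two edges, so also $q_e<1$.

It follows that $F$ is differentiable at $q$, and that only the linear equality constraints are active. There are therefore Lagrange multipliers $\lambda_v$ with

$$
\begin{aligned}
\log(q_e/w_e)+\gamma\log(1-q_e)+1+\gamma&=\lambda_v+\lambda_{v'} && (e\text{ inner}),\\
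c_e\log(q_e/w_e)+c_e&=\lambda_v && (e\text{ slack}).
\end{aligned}
$$

Taking $a_v=\exp(\lambda_v-\alpha)$ at targets and $a_v=\exp(\lambda_v-\beta)$ at measurements gives (6). ∎

*Proof of lemma 2.* Only the messages on $\mathcal E(v)$ change, and all sums below are over that set. By (7),

$$
A=a_vS,\qquad p_{v,e}=\frac{q_eu_e}{A},\qquad B_e\triangleq\sum_{f\ne e}\frac{q_f}{1-q_e}\,u_f=\frac{a_v(S-w_ez_e)}{1-q_e}.
$$

Both $A$ and $B_e$ are convex combinations of relative messages.

On an inner edge, (5) reads $z_e^+=Ka_v(1-q_e)^{-\gamma}A^{-(1-\gamma)}B_e^{-\gamma}$, and (7) multiplies this by $a_{v'}w_e/q_e$. On a slack edge, $z_e^+=(A/a_v)^{1-1/c_e}$, and (7) multiplies this by $a_vw_e/q_e$. In both cases the constants cancel by (6), leaving

$$
u_e^+=\begin{cases}A^{-(1-\gamma)}B_e^{-\gamma}, & e\text{ inner}\\ A^{1-1/c_e}, & e\text{ slack}.\end{cases} \tag{10}
$$

The function $\varphi(\exp t)=2\cosh t-2$ is even, convex and increasing in $|t|$. Also $|1-1/c_e|\le1$, because $c_e\ge\frac12$. Hence both lines of (10) satisfy

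$$
\varphi(u_e^+)\le(1-\gamma_e)\,\varphi(A)+\gamma_e\,\varphi(B_e).
$$

Write $\varphi_e=\varphi(u_e)$, $M=\sum_eq_e\varphi_e$ and $\Delta=M-\varphi(A)$. Applying Jensen's inequality to $\varphi(B_e)$,

$$
\begin{aligned}
\varphi(u_e^+)&\le(1-\gamma_e)(M-\Delta)+\gamma_e\,\frac{M-q_e\varphi_e}{1-q_e}\\
&=\varphi_e+\Big(1-\gamma_e+\frac{\gamma_e}{1-q_e}\Big)(M-\varphi_e)-(1-\gamma_e)\Delta.
\end{aligned}
$$

By (8), the coefficient of $M-\varphi_e$ equals $q_e/\pi_e$. Multiply by $\pi_e$ and sum. Since $\sum_eq_e(M-\varphi_e)=0$, we obtain

$$
\sum_e\pi_e\varphi(u_e^+)\le\sum_e\pi_e\varphi_e-\Delta\sum_e(1-\gamma_e)\pi_e. \tag{11}
$$

Finally, substituting $u_e=Ap_{v,e}/q_e$ and using the Cauchy–Schwarz inequality,

$$
\Delta=\sum_e\frac{q_e}{u_e}-\frac1A=\frac1A\Big(\sum_e\frac{q_e^2}{p_{v,e}}-1\Big)=\frac1A\sum_e\frac{(p_{v,e}-q_e)^2}{p_{v,e}}\ge\frac{\|p_v-q_v\|_1^2}{A}.
$$

Together with (11), this proves the lemma. ∎

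*Proof of theorem 1.* By lemma 2, $\Phi$ never exceeds $\Phi_0$. Thus at all times

$$
u_e+\frac1{u_e}\le L\triangleq2+\frac{\Phi_0}{\pi_{\min}}, \tag{12}
$$

and so $A\le L$ at every visit. Iteration $k$ therefore decreases $\Phi$ by at least $\rho D_k/L$. Since $\Phi\ge0$, (9) follows, and $D_k\to0$.

The minimiser $q$ was arbitrary, and the beliefs do not depend on which one was chosen. They converge to every minimiser, so there is only one. ∎

## Appendix B: Proof of linear rate

*Proof of theorem 2.* Put $\varepsilon_k=(D_k+D_{k+1})^{1/2}$, which is bounded in $k$. We write $\approx$ for equality up to $O(\varepsilon_k)$, with constants independent of $k$. Let $\ell_v^k$ be the value of $\log A$ at the visit to $v$ in iteration $k$.

Consider a visit in iteration $k$ or $k+1$. By (12), the ratio $u_e/A=p_{v,e}/q_e$ lies in $[L^{-2},L^2]$, where the logarithm is Lipschitz. So every message read satisfies

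$$
\log u_e\approx\log A. \tag{13}
$$

The same holds for the averages $B_e$. By (10), every message sent along an inner edge then satisfies $\log u_e^+\approx-\log A$.

Follow an inner edge, joining a measurement $v$ to a target $v'$, through the successive visits $v,v',v,v'$. Comparing each message sent with (13) at the next visit gives

$$
\ell_v^k\approx-\ell_{v'}^k\approx\ell_v^{k+1}\approx-\ell_{v'}^{k+1}.
$$

Every vertex has an inner edge, since at most one of its edges is slack. Hence

$$
\ell_v^{k+1}\approx\ell_v^k\quad\forall\,v. \tag{14}
$$

If $v$ has a slack edge $e$, then (10) and (13) give $\ell_v^{k+1}\approx(1-1/c_e)\ell_v^k$. With (14), this implies $\ell_v^k\approx0$.

Let $N$ be the linear map for which $(N\ell)_e$ is the sum of $\ell_v$ over the endpoints of $e$. We have shown that $N\ell^k\approx0$. Let $g$ be the orthogonal projection of $\ell^k$ onto $\ker N$. The map $N$ is fixed and is injective on $(\ker N)^\perp$, so $g\approx\ell^k$.

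Since $Ng=0$, the multipliers $a_v\exp(-g_v)$ also satisfy (6). Using them subtracts $g_v$ from $\log u_e$ for each message addressed to $v$. Every message held at the start of iteration $k$ is read during that iteration. By (13), these messages have $\log u_e\approx0$ under the new multipliers, so their potential is $O(\varepsilon_k^2)$.

Now apply (9), with the new multipliers, to the run that starts at iteration $k$. The constants $\rho$ and $\pi_{\min}$ do not depend on the multipliers. Hence there is $\Lambda>1$, independent of $k$, such that

$$
T_k\triangleq\sum_{l\ge k}D_l\le\Lambda\varepsilon_k^2=\Lambda\,(T_k-T_{k+2}).
$$

Thus $T_{k+2}\le(1-1/\Lambda)T_k$, and $\varepsilon_k=O(\theta^k)$ with $\theta=(1-1/\Lambda)^{1/4}$. This is the rate for the beliefs.

Return to the original multipliers. By (14), each sequence $\ell_v^k$ converges, with error $O(\theta^k)$. By (13) and (7), the messages read at each vertex converge to positive limits at the same rate. The remaining quantities in (3)–(4) are smooth functions of these messages, and the limit is a fixed point by continuity. ∎
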